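\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tmin}{T_{\min}}
\newcommand{\step}[2]{\par\smallskip\noindent\textit{Step #1}\ \ \textbf{#2.}}

\title[Critical growth for the waiting time]{The critical growth for the waiting time of semilinear heat equations under positivity constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The heat equation with nonnegative boundary controls needs a positive time to reach a trajectory issued from a different initial state. For semilinear equations, this waiting time is known to occur when the nonlinearity is globally Lipschitz or strongly absorbing.

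In this paper we show that the waiting time can disappear in dimension $n\geq2$, and we find the growth at which this happens. Let $q=(n+1)/(n-1)$. For bounded data, there is a waiting time if $-C(1+y^q)\leq f(t,x,y)\leq g(y)$ for $y\geq0$, with $g\geq 0$ nondecreasing and $\int_1^\infty g(s)s^{-1-q}ds<\infty$. Suppose instead that the integral diverges and that $g(s)/s^p$ is nondecreasing for some $p>1$. Then, for the heat operator and a generic smooth monotone absorption $f(x,y)\leq g(y)$, every bounded trajectory which starts above the initial datum and has a uniformly positive control can be reached exactly, in arbitrarily small time, by a nonnegative control.

We conclude by proving that the exponent $q$ in the lower bound is optimal too, and that no growth condition is needed if $n=1$, or if $f=f(y)$ and $f'$ is bounded below.
\end{abstract}

\maketitle

\section{Introduction}

Boundary controls steer the heat equation to any of its trajectories in any positive time (see \cite{LR}). If the control is a temperature or a concentration, it has to be nonnegative, and this changes the picture. Loh\'eac, Tr\'elat and Zuazua \cite{LTZ} discovered that a positive \emph{waiting time} is then needed, although no bound is imposed on the size of the control. Related results were later obtained for fractional equations \cite{BWZ}, quasilinear diffusion \cite{NC} and linear reaction-diffusion systems \cite{LM}.

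Semilinear equations were studied by Pighin and Zuazua \cite[Theorem 5.3]{PZ}. If the state has to be cooled somewhere, the comparison principle gives a waiting time for every nonlinearity. If it only has to be heated, they obtain one in two opposite regimes. For globally Lipschitz nonlinearities, heating the interior quickly leaves too much heat near the boundary. For monotone absorptions increasing at least like $y\log^p y$, $p>2$, uniformly in space and time, the heat does not reach the interior quickly at all (see also \cite{AT}).

Since weak and strong nonlinearities give the same answer, one may expect the waiting time to be independent of the nonlinearity, at least for dissipative systems. The purpose of the present paper is to decide whether this is so. To our knowledge, the question has not been considered before.

The answer is positive in dimension one and negative in every higher dimension. A smooth, time-independent, monotone absorption can remove the waiting time. Such a term only destroys heat, and yet it allows one to heat the body to a prescribed state as quickly as one wishes. The threshold is the exponent
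\[
q=\frac{n+1}{n-1}.
\]

This value can be explained as follows. To heat the interior in a very short time, the state must be very large on a set joining it to the boundary, and the thinnest such set is a curve. In the transversal variables, a curve is a point of $\R^{n-1}$. By a theorem of Brezis and Friedman \cite{BF}, the absorption $y^r$ erases heat concentrated at a point of $\R^{n-1}$ exactly when $r\geq q$. Below the threshold, the heat left on the way is still visible at the final time. From the threshold on, it can be erased.

\subsection{Statement of the main results}
We work in the framework of \cite{PZ}. Let $\Omega\subset\R^n$ be a bounded domain of class $C^2$, let $\Gamma\subset\partial\Omega$ be relatively open and nonempty, and set
\[
Py=y_t-\operatorname{div}(A\nabla y)+b\cdot\nabla y,
\]
where $A(t,x)$ and $b(t,x)$ are of class $W^{1,\infty}$, and $A$ is symmetric and uniformly elliptic. Given $f\in C^1([0,\infty)\times\overline\Omega\times\R)$, we consider
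\begin{equation}\label{sys}
\begin{cases}
Py+f(t,x,y)=0 & \mbox{in } (0,T)\times\Omega\\
y=u\one_\Gamma & \mbox{on } (0,T)\times\partial\Omega\\
y(0,x)=y_0(x) & \mbox{in } \Omega.
\end{cases}
\end{equation}
Initial data, controls and solutions are always bounded. A \emph{target trajectory} is a solution $\overline y$ on some interval $[0,\overline T]$, with initial datum $\overline y_0$ and control $\overline u\geq\nu$, for a constant $\nu>0$. The minimal time is
\[
\Tmin=\inf\left\{T\in(0,\overline T]\ \big|\ \exists\, u\in L^\infty((0,T)\times\Gamma),\ u\geq0,\ y(T)=\overline y(T)\right\},
\]
with $\inf\varnothing=+\infty$. We say that \eqref{sys} \emph{has a waiting time} if $\Tmin>0$ for every initial datum and every target trajectory such that $y_0\neq\overline y_0$.

\subsubsection{Positivity of the minimal time}
Our first result requires no sign, monotonicity or derivative bound on $f$.

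\begin{theorem}[Waiting time]\label{th1}
Let $n\geq2$, and let $g:[0,\infty)\to[0,\infty)$ be nondecreasing, with
\begin{equation}\label{conv}
\int_1^\infty\frac{g(s)}{s^{1+q}}\,ds<\infty.
\end{equation}
Assume that, for some $C>0$,
\begin{equation}\label{growth}
-C(1+y^q)\leq f(t,x,y)\leq g(y),\qquad (t,x)\in[0,1]\times\overline\Omega,\quad y\geq0.
\end{equation}
Then \eqref{sys} has a waiting time.
\end{theorem}

This contains the globally Lipschitz case of \cite{PZ}, and all nonlinearities with $|f|\leq C(1+|y|^r)$, $r<q$.

\subsubsection{Controllability in arbitrarily small time}
Let now $g:[0,\infty)\to[0,\infty)$ satisfy
\begin{equation}\label{G}
g(0)=0,\qquad s\longmapsto g(s)/s^{p}\ \mbox{ is nondecreasing on $(0,\infty)$ for some $p>1$}.
\end{equation}
We introduce the class of monotone absorptions dominated by $g$:
\[
\mathscr F_g=\left\{f\in C^\infty(\R^n\times\R)\ \big|\ f(x,0)=0,\ \ \partial_yf\geq0,\ \ f(x,y)\leq g(y)\mbox{ for }y\geq0\right\}.
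\]
It is a nonempty closed subset of the Fr\'echet space $C^\infty(\R^{n+1})$, hence a Baire space.

\begin{theorem}[Absence of waiting time]\label{th2}
Let $n\geq2$ and $P=\partial_t-\Delta$. Assume \eqref{G} and
\begin{equation}\label{div}
\int_1^\infty\frac{g(s)}{s^{1+q}}\,ds=\infty.
\end{equation}
Then every $f$ in a dense $G_\delta$ subset of $\mathscr F_g$ has the following property. For any target trajectory $\overline y$, any initial datum $y_0\leq\overline y_0$ and any $T\in(0,\overline T]$, there exists $u\in L^\infty((0,T)\times\Gamma)$ such that:
\begin{itemize}
\item the solution of \eqref{sys} satisfies $y(T)=\overline y(T)$;
\item $u\geq0$ a.e. on $(0,T)\times\Gamma$.
\end{itemize}
For such $f$, we have $\Tmin=0$ if and only if $y_0\leq\overline y_0$.
\end{theorem}

The same $f$ works for all data, targets and times, and $\Gamma$ may be arbitrarily small. These systems satisfy the dissipativity assumption (D) of \cite{PZ}. If $y_0\geq0$, the state is nonnegative as well. Together, the two theorems give a characterization.

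\begin{corollary}\label{cor}
Let $n\geq2$, $P=\partial_t-\Delta$, and let $g$ satisfy \eqref{G}. Then \eqref{sys} has a waiting time for every $f\in\mathscr F_g$ if and only if \eqref{conv} holds.
\end{corollary}

\begin{remark}
Cubic growth in the plane and quadratic growth in $\R^3$ are enough to lose the waiting time. If $g(s)$ behaves like $s^q/\log^\beta s$ at infinity, \eqref{conv} means $\beta>1$. One may also take $g(s)=(s-5)_+^q$ and $\Gamma=\partial\Omega$. The equation is then the linear heat equation as long as $0\leq y\leq5$, and still, for generic $f$, the steady state $1$ can be driven to the steady state $5$ in any time.
\end{remark}

The exponent in the lower bound of \eqref{growth} cannot be increased either. This is shown in Proposition \ref{prop_source}, by means of a time-dependent source term.

\subsubsection{Nonlinearities of arbitrary growth}
The proof of Theorem \ref{th2} sends heat through thin channels in which the absorption is weak. Our last result shows that both the dimension and the heterogeneity of the absorption are needed.

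\begin{theorem}\label{th3}
System \eqref{sys} has a waiting time in each of the following cases:
\begin{enumerate}
\item $n=1$, with no further assumption on $f$;
\item $n\geq1$, and there are a nondecreasing function $g\geq0$ and constants $c\in(0,1]$, $C>0$ such that, for $(t,x)\in[0,1]\times\overline\Omega$ and $y\geq0$,
\begin{equation}\label{hom}
c\,g(cy)-C(1+y)\leq f(t,x,y)\leq g(y)+C(1+y).
\end{equation}
\end{enumerate}
\end{theorem}

Condition \eqref{hom} holds for every $f=f(y)$ with $f'\geq-C_1$: take $g(y)=f(y)-f(0)+C_1y$.

Our proofs use several known ideas. For Theorem \ref{th1} we employ the doubling argument of \cite{PQS} and Hedberg's estimate of a potential by a maximal function \cite{H}. Behind Theorem \ref{th2} are the removability of small sets for equations with absorption \cite{BF,BP,MV}, and the propagation of singularities along curves where the absorption degenerates, studied by Shishkov and V\'eron \cite{SV}. Here the two effects must coexist: a channel has to deliver a prescribed amount of heat and then leave no trace. The summation over levels in Theorem \ref{th3}(2) is inspired by Julin's elliptic Harnack inequality \cite{J}.

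\subsection{Orientation}
The remaining sections contain the following:
\begin{itemize}
\item Section \ref{sec2}: proof of Theorem \ref{th1};
\item Section \ref{sec3}: proof of Theorem \ref{th2};
\item Section \ref{sec4}: a counterexample for supercritical sources;
\item Section \ref{sec5}: proof of Theorem \ref{th3};
\item Section \ref{sec6}: conclusions and open problems;
\item Appendix: the linear estimates and the local controllability result that we use.
\end{itemize}
For $X=(t,x)$ we write $Q(X,\rho)=[t-\rho^2,t]\times\overline{B(x,\rho)}$, and we set $B_r=B(0,r)$. The open $r$-neighbourhood of a set $\Sigma\subset\R^n$ is denoted by $\Sigma^r$.

\section{Positivity of the minimal time under the growth condition}\label{sec2}

\subsection{Reduction to an interior bound}\label{sec21}
In this subsection $n\geq1$ and $f\in C^1$ are arbitrary. Fix $y_0$ and $\overline y$. Let $z$ be the solution with datum $y_0$ and null control. It is bounded on some interval $[0,T_*]$, with $T_*\leq\min\{1,\overline T\}$. Set $M=\|\overline y\|_{L^\infty}+\|z\|_{L^\infty}$.

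Suppose that a control $u\geq0$ gives $y(T)=\overline y(T)$, with $T\leq T_*/2$. We prolong $u$ by $\overline u$ up to time $T_*$, and define
\[
\xi=y-z,\qquad F=f(t,x,y)-f(t,x,z).
\]
For $t<0$ we extend $\xi$ and $F$ by zero, and $A$ and $b$ by their values at $t=0$. Then $\xi$ is continuous in $(-\infty,T_*]\times\Omega$. By the comparison principle,
\begin{equation}\label{xi}
P\xi+F=0,\qquad \xi\geq0,\qquad \xi=0\ \mbox{ for }t\leq0,\qquad \xi\leq M\ \mbox{ for }t\geq T.
\end{equation}
For each $K$ there is a constant $L_K$ such that $|F|\leq L_K\xi$ wherever $\xi\leq K$. Unless otherwise stated, constants are independent of $T$ and $u$.

\begin{lemma}\label{lem_red}
Assume that for every $x_0\in\Omega$ there are a ball $B\subset\Omega$ centred at $x_0$ and constants $K,T_0>0$ such that every $\xi$ as above with $T\leq T_0$ satisfies $\xi\leq K$ in $[0,T]\times B$. If $y_0\neq\overline y_0$, then $\Tmin>0$.
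\end{lemma}

\begin{proof}
For $\phi\in C_c^\infty(B)$ and $T\leq T_0$, we have
\[
\left|\int_\Omega(\overline y(T)-z(T))\phi\right|=\left|\int_0^T\!\!\int_B\big[\xi\operatorname{div}(A\nabla\phi+b\phi)-F\phi\big]\right|\leq C_\phi T.
\]
If $\Tmin=0$, we can let $T\to0$ along a sequence. We get $\overline y_0=y_0$ a.e. near every point of $\Omega$.
\end{proof}

\subsection{Proof of the interior bound}
We shall prove that one large interior value of $\xi$ forces a whole family of cylinders on which $\xi$ is large, the sum of whose radii is bounded below. Under \eqref{conv}, enough of their heat survives until time $T$ to contradict $\xi(T)\leq M$.

\begin{proof}[Proof of Theorem \ref{th1}]
Since $g$ is nondecreasing, \eqref{conv} implies $g(s)\leq C(1+s^q)$. Hence
\begin{equation}\label{FG}
|F|\leq C(1+\xi^q),\qquad F\leq G(\xi),
\end{equation}
where $G(s)=Cs+g(s+\|z\|_{L^\infty})\one_{\{s>1\}}$. The function $G$ is nondecreasing and
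\begin{equation}\label{series}
\sum_{k\geq0}G(2^{k+1})2^{-kq}<\infty.
\end{equation}
We verify the hypothesis of Lemma \ref{lem_red} at a point which we take as the origin. Let $R\in(0,1]$ satisfy $\overline{B_{5R}}\subset\Omega$. Its value is fixed in Step 4, and constants depend on $R$ only when this is indicated. Set
\[
\Lambda=\sum_{k\geq0}2^{-k/(n-1)}\geq2,\qquad K=(\Lambda/R)^{n-1},\qquad \rho(X)=\xi(X)^{-1/(n-1)}.
\]
Thus $\xi(X)\geq K$ means that $\Lambda\rho(X)\leq R$. We suppose that $\xi\geq K$ at some point of $[0,T]\times B_R$, and we look for a contradiction when $T$ is small.

\step{1}{Hot points}
We call $X\in[0,T]\times\overline{B_{4R}}$ \emph{hot} if
\[
\xi(X)\geq K\qquad\mbox{and}\qquad \xi\leq2\xi(X)\ \mbox{ in }Q(X,\rho(X)).
\]
By continuity, the hot points form a compact set. They have two properties.

(a) If $X=(t,x)\in[0,T]\times\overline{B_{3R}}$ and $\xi(X)\geq K$, there is a hot point $(t',x')$ with $t'\leq t$ and $|x'-x|\leq\Lambda\rho(X)$.

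Indeed, put $X_0=X$. If $X_k$ is not hot, choose $X_{k+1}\in Q(X_k,\rho(X_k))$ with $\xi(X_{k+1})>2\xi(X_k)$. The total displacement in space is at most $\Lambda\rho(X)\leq R$. The process stops, because $\xi$ is bounded.

(b) There is $\theta\in(0,1/2]$ such that every hot point satisfies
\begin{equation}\label{hot}
\xi\geq\tfrac12\rho(X)^{1-n}\quad\mbox{in }Q(X,\theta\rho(X)).
\end{equation}
Indeed, $\xi(X)\geq 1$ and $\xi(X)^{q-1}=\rho(X)^{-2}$. So \eqref{FG} gives $|F|\leq C\xi(X)\rho(X)^{-2}$ in $Q(X,\rho(X))$, and Theorem \ref{th_lin}(1) applies.

The cylinder in \eqref{hot} must lie in $\{t>0\}$, so that $\theta\rho(X)<\sqrt T$. From now on we assume $\sqrt T\leq\theta R/\Lambda$. Then every hot point satisfies the strict inequality $\xi(X)>K$.

\step{2}{Hot points at every distance from the origin}
By (a), there is a hot point with $|x|\leq2R$. For $r\in[2R,3R]$, let $X_r=(t_r,x_r)$ be an \emph{earliest} hot point among those with $|x|\leq r$, and let $\rho_r=\rho(X_r)$.

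For small $\delta>0$, the point $Y=(t_r-\delta,x_r)$ satisfies $\xi(Y)\geq K$ and $\rho(Y)\leq2\rho_r$. By (a), there is a hot point $(t',x')$ with $t'<t_r$ and $|x'-x_r|\leq2\Lambda\rho_r$. The choice of $X_r$ forces $|x'|>r$. Therefore
\[
r\in I_r:=\big(|x_r|-2\Lambda\rho_r,\ |x_r|+2\Lambda\rho_r\big).
\]
By compactness and the Vitali covering lemma, we can select finitely many disjoint intervals $I_i$ of this family with total length at least $R/3$. Denote the corresponding points and radii by $X_i$ and $\rho_i$. Then
\begin{equation}\label{mass}
m:=\sum_i\rho_i\geq\frac{R}{12\Lambda}.
\end{equation}
The cylinders $Q_i=Q(X_i,\theta\rho_i)$ lie in $(0,T]\times B_{4R}$, and $|x|\in I_i$ on $Q_i$.

\step{3}{A potential estimate}
Define
\[
\mu=\sum_i\frac{\rho_i}{|Q_i|}\one_{Q_i},\qquad\mbox{so that}\quad\iint\mu=m.
\]
Let $d((t,x),(t',x'))=\max\{|x-x'|,|t-t'|^{1/2}\}$, and let $\mathcal M$ be the centred maximal operator for this distance.

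Consider a $d$-ball $\mathcal B$ of radius $\delta$. If it meets some $Q_i$ with $\rho_i>\delta$, then $|x|\in I_i$ on $\mathcal B$. In this case $\mathcal B$ meets no other cylinder, and $\mu\leq C\rho_i^{-n-1}$ on $\mathcal B$. Otherwise, the disjoint intervals $I_i$ associated with the cylinders meeting $\mathcal B$ all lie in an interval of length $C\delta$. These two observations give
\begin{equation}\label{morrey}
\iint_{\mathcal B}\mu\leq C\delta\quad\mbox{for every }\mathcal B,\qquad\quad \mathcal M\mu\leq C\rho_i^{-n-1}\quad\mbox{on }Q_i.
\end{equation}

Let $V$ solve $PV=\mu$ in $(0,T)\times B_{5R}$, with null initial and boundary data. By Theorem \ref{th_lin}(2), $\iint V\leq CTm$, and the Green function is at most $Cd^{-n}$. A dyadic decomposition, \eqref{morrey} and $n\geq2$ yield, for every $\delta>0$,
\[
V\leq C\sum_{k\leq0}(2^k\delta)^2\mathcal M\mu+C\sum_{k>0}(2^k\delta)^{1-n}\leq C\big(\delta^2\mathcal M\mu+\delta^{1-n}\big).
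\]
The choice $\delta=(\mathcal M\mu)^{-1/(n+1)}$ gives $V\leq C(\mathcal M\mu)^{1/q}$. By \eqref{morrey} and the weak $(1,1)$ inequality for $\mathcal M$,
\begin{equation}\label{Vest}
V\leq C\rho_i^{1-n}\quad\mbox{on }Q_i,\qquad\quad|\{V>s\}|\leq Cms^{-q}\quad\mbox{for }s>0.
\end{equation}
For each integer $k_0\geq 0$ we have $G(s)\leq C_{k_0}s$ on $[0,2^{k_0}]$. Consequently
\[
\iint G(V)\leq Cm\Big(C_{k_0}T+\sum_{k\geq k_0}G(2^{k+1})2^{-kq}\Big).
\]
In view of \eqref{series}, $\iint G(V)\leq o(1)\,m$ as $T\to0$, uniformly with respect to $u$.

\step{4}{Conclusion}
By \eqref{hot} and \eqref{Vest}, there is $\lambda\in(0,1]$, independent of $R$, such that $\lambda V\leq\xi$ on every $Q_i$. We fix $R$ so small that
\begin{equation}\label{Rchoice}
M|B_{5R}|<\frac{\lambda R}{24\Lambda},
\end{equation}
which is possible since $n\geq2$.

Let $V_1\geq0$ solve $PV_1=G(V)$ in $(0,T)\times B_{5R}$ with null data, and set $w=\lambda V-V_1$. On $\{w>\xi\}$ we have $\mu=0$ and $\xi<V$. Hence, on this set,
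\[
P(w-\xi)=-G(V)+F\leq-G(V)+G(\xi)\leq0.
\]
Lemma \ref{lem_mp} gives $w\leq\xi$.

Testing the equation of $V$ with a cut-off function in $C_c^\infty(B_{5R};[0,1])$ equal to $1$ on $B_{4R}$, we find $\int V(T)\geq(1-C_RT)m$. Moreover, $\int V_1(T)\leq C\iint G(V)\leq o(1)\,m$. For $T$ small, we deduce from \eqref{mass} that
\[
M|B_{5R}|\geq\int_{B_{5R}}\xi(T)\geq\int_{B_{5R}}w(T)\geq\frac{\lambda m}{2}\geq\frac{\lambda R}{24\Lambda}.
\]
This contradicts \eqref{Rchoice}. Lemma \ref{lem_red} completes the proof.
\end{proof}

\section{Controllability in arbitrarily small time}\label{sec3}

In this section $n\geq2$ and $P=\partial_t-\Delta$. The proof of Theorem \ref{th2} has three ingredients:
\begin{enumerate}
\item bounds on the heat left by a brief source of arbitrary intensity;
\item the injection of a prescribed profile through thin channels;
\item Baire's theorem and local controllability.
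\end{enumerate}

\subsection{The heat left by a brief source}
Let $\gamma$ be a smooth function satisfying \eqref{G} and \eqref{div}, and put $\kappa(s)=\gamma(s)/s$. Then
\begin{equation}\label{kappa}
\kappa(\lambda s)\geq\lambda^{p-1}\kappa(s)\quad(\lambda\geq1),\qquad\quad\gamma(s+s')\geq\gamma(s)+\gamma(s').
\end{equation}
For $t>0$, let $\Phi(t)$ be the unique number such that $\kappa(\Phi(t))=1/t$.

Given a compact set $\Sigma\subset\R^n$ and $\delta>0$, we denote by $\mathscr V(\Sigma,\delta)$ the set of bounded nonnegative solutions of
\[
v_t-\Delta v+\gamma(v)=\omega\quad\mbox{in }\R\times\R^n,\qquad v=0\quad\mbox{for }t\leq-\delta^2,
\]
where $\omega\geq0$ is any bounded function vanishing outside $[-\delta^2,\delta^2]\times\Sigma^\delta$. For every $N>0$,
\begin{equation}\label{large}
\mbox{there is }v\in\mathscr V(\Sigma,\delta)\mbox{ such that }v\geq N\mbox{ on }[0,\delta^2]\times\Sigma^{\delta/2}.
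\end{equation}
To see this, take a nonnegative $\phi\in C_c^\infty((-\delta^2,2\delta^2)\times\Sigma^\delta)$ equal to $N$ on that set, and $\omega=|\phi_t-\Delta\phi+\gamma(\phi)|\one_{\{t\leq\delta^2\}}$. By comparison, $v\geq\phi$ for $t\leq\delta^2$.

\begin{lemma}\label{lem_KO}
There is $C=C(n,p)$ such that, for all $v\in\mathscr V(\Sigma,\delta)$, $t\geq2\delta^2$ and $H$ with $\kappa(H)>0$,
\begin{align}
v(t,x)&\leq H\big(1+C(t\kappa(H))^{-1/(p-1)}\big),\label{KO1}\\
v(t,x)&\leq C\,\Phi(t)\,e^{-\operatorname{dist}(x,\Sigma)/\sqrt t}.\label{KO2}
\end{align}
\end{lemma}

\begin{proof}
Suppose that $\omega=0$ in $Q(X,\rho)$. By \eqref{kappa}, $w=(v/H-1)_+$ satisfies $w_t-\Delta w+\kappa(H)w^p\leq0$ there. Estimate \eqref{KO} gives
\begin{equation}\label{KO3}
v(X)\leq H\big(1+C(\rho^2\kappa(H))^{-1/(p-1)}\big).
\end{equation}
Taking $\rho^2=t/2$, we obtain \eqref{KO1}. With $H=\Phi(t)$, this proves \eqref{KO2} when $\operatorname{dist}(x,\Sigma)\leq2\sqrt t$.

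Let now $r=\operatorname{dist}(x,\Sigma)-2\sqrt t>0$. By \eqref{KO3} with $\rho^2=t$ and $H=\Phi(t)$, we have $v\leq C\Phi(t)$ in $[-t,t]\times\overline{B(x,r)}$. In this cylinder $v$ is subcaloric, and it vanishes at time $-t$. It therefore lies below the caloric function
\[
(t',x')\longmapsto C\Phi(t)\,e^{-r/\sqrt t}\,e^{n(t'+t)/t}\sum_{i=1}^n2\cosh\big(\sqrt{n/t}\,(x_i'-x_i)\big),
\]
which is at least $C\Phi(t)$ when $|x'-x|=r$. Evaluating at $(t,x)$ gives \eqref{KO2}.
\end{proof}

The next lemma is where the critical condition \eqref{div} enters. For powers, it is a form of the removability results of \cite{BF,BP}. We give a direct proof for general $\gamma$.

\begin{lemma}[A curve leaves no trace]\label{lem_wire}
Let $W$ be a finite union of segments, and let $t_*\in(0,1]$. Then
\[
\lim_{\delta\to0}\ \sup_{v\in\mathscr V(W,\delta)}\ \int_{\R^n}v(t_*)=0.
\]
\end{lemma}

\begin{proof}
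Let $\alpha=(n-1)/2$, so that $q=1+1/\alpha$, and let $d=\operatorname{dist}(\cdot,W)$. Suppose that $2\delta^2<t_*$ and $\int v(t_*)\geq\eta>0$. We shall bound $\delta$ from below, independently of $v$.

\step{1}{A differential inequality}
For $t\in[2\delta^2,t_*]$, set
\[
m(t)=\int v(t),\qquad m_2(t)=\int d^2v(t),\qquad J(t)=\max\Big\{m(t),\frac{m_2(t)}{4nt}\Big\}.
\]
For these times $v$ is smooth, and it decays exponentially together with its derivatives. Since $|x|^2-d(x)^2$ is convex, $\Delta(d^2)\leq2n$ in the sense of distributions. Thus
\[
m'=-\int\gamma(v),\qquad m_2'\leq2nm.
\]
In particular $J$ is Lipschitz and $J\geq\eta$. We have $|W^r|\leq Cr^{n-1}(1+r)$, so \eqref{KO2} gives $J(t)\leq C\Phi(t)t^\alpha$. Hence, for a small constant $c=c(n,p,W)>0$, the function $s(t)=cJ(t)t^{-\alpha}$ satisfies
\begin{equation}\label{s}
t\,\kappa(s(t))\leq1,\qquad s(t)\,|\{d^2<8nt\}|\leq J(t)/4.
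\end{equation}
We claim that
\begin{equation}\label{J}
J'\leq-\tfrac14\kappa(s)J\quad\mbox{a.e.}
\end{equation}
Where $J>m$, we have $J'\leq m/(2t)-J/t\leq-J/(2t)$, and \eqref{J} follows from \eqref{s}. Where $J=m$, Chebyshev's inequality shows that at least half of the mass of $v(t)$ lies in $\{d^2<8nt\}$. By \eqref{s}, at least a quarter of the mass lies in $\{v(t)\geq s(t)\}$. Thus $m'\leq-\kappa(s)m/4$. Since $J'=m'$ a.e. on $\{J=m\}$, the claim is proved.

\step{2}{Integration}
Let $\Theta(r)=\int_1^r\gamma(\varsigma)\varsigma^{-1-q}d\varsigma$. By \eqref{s} and \eqref{J},
\begin{align*}
-\frac{d}{dt}\Theta(s)&=(cJ)^{-1/\alpha}\,t\kappa(s)\Big(-\frac{J'}{J}+\frac\alpha t\Big)\\
&\leq(1+4\alpha)(cJ)^{-1/\alpha}\Big(-\frac{J'}J\Big)=C\frac{d}{dt}J^{-1/\alpha}.
\end{align*}
We integrate over $[2\delta^2,t_*]$, and use $J\geq\eta$ and $s(t_*)\leq\Phi(t_*)$. This gives
\[
\Theta\big(c\eta(2\delta^2)^{-\alpha}\big)\leq\Theta(\Phi(t_*))+C\eta^{-1/\alpha}.
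\]
By \eqref{div}, this is impossible for small $\delta$.
\end{proof}

\subsection{Injection of a prescribed profile}
Let $h\in C_c(\Omega)$ be nonnegative and not identically zero, and let $j\geq1$ be an integer. We denote by $\mathscr O(h,j)$ the set of $f\in\mathscr F_g$ for which there exist a time $\sigma\in(0,1/j)$ and a bounded control $u\geq0$ such that
\begin{equation}\label{O}
\sup_{\|y_0\|_{L^\infty}\leq j}\|y(\sigma)-z(\sigma)-h\|_{L^1(\Omega)}<\frac1j.
\end{equation}
Here $y$ and $z$ are the solutions with datum $y_0$ and controls $u$ and $0$, respectively.

\begin{proposition}\label{prop_dense}
Under the assumptions of Theorem \ref{th2}, $\mathscr O(h,j)$ is open and dense in $\mathscr F_g$.
\end{proposition}

To prove density, we replace $h$ by a very high temperature $K$ on a union $D$ of very small cubes. We then add an absorption which acts only above the level $K$, and only outside thin channels joining $\Gamma$ to $D$. A short and intense control fills the cubes up to the level $K$, and the absorption erases almost everything else.

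\begin{proof}
\step{1}{Openness}
Fix $\sigma$ and $u$. For every $f\in\mathscr F_g$, the solutions in \eqref{O} take values in $[-B,B]$, where $B=\max\{j,\|u\|_{L^\infty}\}$. By monotonicity and the maximum principle, replacing $f$ by $\tilde f\in\mathscr F_g$ changes them by at most $\sigma\sup_{\overline\Omega\times[-B,B]}|f-\tilde f|$. Hence $\mathscr O(h,j)$ is open.

\step{2}{The modified nonlinearity}
Given $f\in\mathscr F_g$ and $K_0>0$, it is enough to find $\tilde f\in\mathscr O(h,j)$ equal to $f$ for $|y|\leq K_0$.

Let $\chi$ be smooth and bounded, with $0\leq\chi'\leq1$ and $\chi(y)=y$ for $|y|\leq K_0$. Then $f_0(x,y)=f(x,\chi(y))$ belongs to $\mathscr F_g$, and $\partial_yf_0\leq L$ on $\overline\Omega\times\R$ for some $L\geq1$.

Let $\phi$ be a smooth probability density supported in $(2,3)$. Let $\zeta$ be smooth and nondecreasing, with $\zeta=0$ on $(-\infty,0]$ and $\zeta=1$ on $[1,\infty)$. For $K\geq2\sup\chi$, define
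\[
\gamma_0(s)=\frac12\int g(s/\lambda)\phi(\lambda)\,d\lambda,\qquad\gamma(s)=\gamma_0(s)\,\zeta(s-K-2j),
\]
with $\gamma=0$ for $s\leq0$. The function $\gamma_0$ is smooth on $(0,\infty)$, and $\frac12g(s/3)\leq\gamma_0(s)\leq\frac12g(s/2)$. The function $\gamma$ is smooth, and it satisfies \eqref{div} and \eqref{G}, with the same $p$ as $g$. We set
\[
\tilde f(x,y)=f_0(x,y)+a(x)\gamma(y+j),
\]
where $a\in C^\infty(\R^n;[0,1])$ is chosen below. The second term vanishes for $y\leq K+j$. For $y\geq K+j$, each term is at most $g(y)/2$. Thus $\tilde f\in\mathscr F_g$, and $\tilde f=f$ for $|y|\leq K_0$.

Let $y$ and $z$ be the solutions for $\tilde f$, with $|y_0|\leq j$. Then $|z|\leq j$. The difference $\xi=y-z\geq0$ has null initial datum and boundary value $u\one_\Gamma$. It solves $\xi_t-\Delta\xi+F=0$, where
\begin{equation}\label{F}
F\geq a\gamma(\xi)\ \mbox{ everywhere},\qquad F\leq L\xi\ \mbox{ wherever $a=0$ or $\xi\leq K$}.
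\end{equation}
Nothing else about $F$ is used below, so all the estimates are uniform in $y_0$. We put $\eta=1/(12j)$, and we choose parameters $\sigma,K,\tau,\ell,\eps$ in this order.

\step{3}{The cubes}
Let $S(t)$ be the Dirichlet heat semigroup in $\Omega$. Choose $\sigma\in(0,1/j)$ with $\|e^{-L\sigma}S(\sigma)h-h\|_{L^1}<\eta$. The map $x\mapsto S(\sigma)\delta_x$ is continuous from $\Omega$ to $L^1(\Omega)$. Hence there are finitely many distinct points $x_i\in\Omega$ and masses $m_i>0$ such that
\[
\sum m_i=\int h,\qquad\Big\|S(\sigma)\Big(\sum m_i\delta_{x_i}-h\Big)\Big\|_{L^1}<\eta.
\]
Let $D$ be the union of the closed coordinate cubes with centres $x_i$ and volumes $m_i/K$. For large $K$ they are disjoint and contained in $\Omega$, we have $K|D|=\int h$, and
\begin{equation}\label{approx}
\|e^{-L\sigma}S(\sigma)(K\one_D)-h\|_{L^1}<3\eta.
\end{equation}

Let $H=K+2j+1$, so that $\kappa(H)=\gamma_0(H)/H$. Since $1+2/n<q$, condition \eqref{div} gives $\kappa(H)H^{-2/n}\to\infty$ along a sequence $K\to\infty$. Along this sequence, $t_*=(\kappa(H)H^{2/n})^{-1/2}$ satisfies
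\[
t_*\kappa(H)\to\infty,\qquad K^{1/n}\sqrt{t_*}\to0.
\]
In particular, $\Phi(t_*)\leq H$ eventually. Let $v\in\mathscr V(D,\delta)$, with $2\delta^2\leq t_*$. We use \eqref{KO1} in $D$ and \eqref{KO2} outside $D$, and dilate the space variable by $K^{1/n}$. If $D_i$ is a fixed cube of volume $m_i$, we obtain
\[
\int v(t_*)\leq(1+o(1))H|D|+\frac{CH}{K}\sum_i\int_{\R^n\setminus D_i}\exp\Big(-\frac{\operatorname{dist}(x,D_i)}{K^{1/n}\sqrt{t_*}}\Big)dx.
\]
The right-hand side tends to $\int h$. We fix $K$ such that \eqref{approx} holds, $t_*<\sigma$, and
\begin{equation}\label{cubes}
\int v(t_*)\leq\int h+\eta\qquad\mbox{for all }v\in\mathscr V(D,\delta),\quad2\delta^2\leq t_*.
\end{equation}

\step{4}{The channels and the control}
Since $\Omega$ is connected, there is a connected finite union of segments $W$ which contains all the $x_i$ and a point $x_e\notin\overline\Omega$, and satisfies $W\cap\partial\Omega\subset\Gamma$. By Lemma \ref{lem_wire} and \eqref{approx}, we can fix $\tau\in(0,t_*/4)$ such that, with $\delta=\sqrt{2\tau}$,
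\begin{gather}
\int v(t_*)\leq\eta\qquad\mbox{for all }v\in\mathscr V(W,\delta),\label{wire}\\
\|e^{-L\sigma}S(\sigma-\tau)(K\one_D)-h\|_{L^1}<3\eta.\label{approx2}
\end{gather}
Next, fix $\ell>0$ such that
\begin{equation}\label{ell}
K|D|\big(e^{-\tau/\ell^2}+L\ell^2\big)^{1/2}\leq\eta.
\end{equation}
We cut the cubes into slices of width at most $\ell$, by setting
\[
Z=\partial D\cup\{x\in D\mid x\cdot e_1\in\ell\mathbb Z\},\qquad E=W\cup Z.
\]
Since $n\geq2$, the set $E$ is a connected finite union of compact convex sets, each contained in a hyperplane. Hence there is a constant $C_E$ with the following two properties, for small $\eps>0$. Every point of $E$ can be reached from $x_e$ by $k=\lceil C_E/\eps\rceil$ steps of length at most $\eps/4$ between points of $E$. Moreover, the heat semigroup of $\R^n$ satisfies
\begin{equation}\label{thin}
e^{t\Delta}\one_{E^{2\eps}}\leq C_E\,\eps/\sqrt t,\qquad t>0.
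\end{equation}

We take $\eps$ so small that $4\eps<\delta$, $E^\eps\cap\partial\Omega\subset\Gamma$ and $B(x_e,\eps)\cap\Omega=\varnothing$. It will be decreased further below. Choose $a$ with $a=0$ in $E^\eps$ and $a=1$ outside $E^{2\eps}$. With $\vartheta$ as in Theorem \ref{th_lin}(3), define
\[
N=e^LK\vartheta^{-k},\qquad u=N\,\one_{(0,\tau)\times(E^\eps\cap\partial\Omega)}.
\]
Then $\xi\leq N$, and $\log N=O(1/\eps)$.

\step{5}{The heat is delivered}
In $(0,\tau)\times E^\eps$, let $\hat\xi=\min\{e^{Lt}\xi,N\}$ for $x\in\Omega$, and $\hat\xi=N$ otherwise. By \eqref{F}, $e^{Lt}\xi$ is supercaloric in $(0,\tau)\times(E^\eps\cap\Omega)$. It exceeds $N$ near each point of $(0,\tau)\times(E^\eps\cap\partial\Omega)$. Hence $\hat\xi$ is supercaloric in the whole of $(0,\tau)\times E^\eps$.

We apply Theorem \ref{th_lin}(3) $k$ times, with radius $\eps/4$, starting from $B(x_e,\eps/4)$. This gives $\hat\xi\geq\vartheta^kN$ on $E$ for $k\eps^2/16<t<\tau$. Thus, for small $\eps$,
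\[
\xi\geq K\qquad\mbox{on }[\tau/2,\tau]\times Z.
\]
The function $w=(K-\xi)_+$ vanishes on this set. It satisfies $0\leq w\leq K$ and $w_t-\Delta w\leq LK$. Poincar\'e's inequality in each slice yields
\[
\frac12\frac d{dt}\int_Dw^2+\frac1{\ell^2}\int_Dw^2\leq LK^2|D|,\qquad\tau/2<t<\tau.
\]
By \eqref{ell} and the Cauchy--Schwarz inequality, $\int_Dw(\tau)\leq\eta$.

By \eqref{F}, $\min\{\xi,K\}$ is a supersolution for $\partial_t-\Delta+L$ in all of $\Omega$. Therefore
\[
\xi(\sigma)\geq e^{-L\sigma}S(\sigma-\tau)\big[(K-w(\tau))\one_D\big].
\]
Together with \eqref{approx2}, this gives
\begin{equation}\label{lower}
\int_\Omega(h-\xi(\sigma))_+\leq4\eta.
\end{equation}

\step{6}{The channels cool down}
We claim that there is $H_\tau$, independent of $\eps$, such that for small $\eps$
\begin{equation}\label{cool}
\xi\leq2H_\tau\qquad\mbox{for }t\geq2\tau.
\end{equation}
Given $H'$ with $\kappa(H')>0$, let $w=(\xi-H')_+$ and $\beta=\min\{\kappa(H'),c_E\eps^{-2}\}$, where $c_E=(36\pi C_E^2)^{-1}$. For $t>\tau$, $w$ vanishes on $\partial\Omega$ and its supremum is nonincreasing. By \eqref{F},
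\[
w_t-\Delta w+\beta w\leq\beta w\one_{E^{2\eps}}.
\]
Duhamel's formula and \eqref{thin} imply, for $t\geq\tau$,
\[
\|w(t+2/\beta)\|_{L^\infty}\leq\big(e^{-2}+C_E\eps\sqrt{\pi\beta}\big)\|w(t)\|_{L^\infty}\leq\tfrac13\|w(t)\|_{L^\infty}.
\]
So the bound $\xi\leq4H'$ improves to $\xi\leq2H'$ after a time $2/\beta$.

Let $H_\tau\geq1$. We use this fact for the levels $H'=2^iH_\tau\leq N$, $i\geq0$, in decreasing order. By \eqref{kappa}, the total time needed to reach $\xi\leq2H_\tau$ is at most
\[
\frac2{\kappa(H_\tau)}\sum_{i\geq0}2^{-i(p-1)}+\frac{2\eps^2}{c_E}(1+\log_2N).
\]
We choose $H_\tau$ so that the first term is at most $\tau/2$. The second term is $O(\eps)$. This proves \eqref{cool}.

\step{7}{No other heat remains}
Recall that $\delta^2=2\tau$. By \eqref{large}, there are $v_1\in\mathscr V(W,\delta)$ and $v_2\in\mathscr V(D,\delta)$ such that $v_1+v_2\geq N$ on $[0,2\tau]\times E^{2\eps}$. Let $v_3$ solve
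\[
\partial_tv_3-\Delta v_3=\gamma(2H_\tau)\one_{E^{2\eps}}\quad\mbox{in }(0,\infty)\times\R^n,\qquad v_3(0)=0,
\]
and put $v=v_1+v_2+v_3$. We have $\xi\leq v$ at $t=0$ and on $\partial\Omega$.

At a point where $\xi>v$, either $a=1$, or $x\in E^{2\eps}$ and $t>2\tau$. In the second case \eqref{cool} applies. In both cases, \eqref{F} and \eqref{kappa} give
\[
(\partial_t-\Delta)(\xi-v)\leq-\gamma(\xi)+\gamma(v_1)+\gamma(v_2)\leq-\gamma(\xi)+\gamma(v)\leq0.
\]
By Kato's inequality, $(\xi-v)_+$ is a subsolution of the heat equation with null data. Hence $\xi\leq v$.

For small $\eps$, we have $\int v_3(t_*)=t_*\gamma(2H_\tau)|E^{2\eps}|\leq\eta$. The mass of $\xi$ is nonincreasing after time $\tau$. So \eqref{cubes} and \eqref{wire} yield
\[
\int_\Omega\xi(\sigma)\leq\int_\Omega\xi(t_*)\leq\int h+3\eta.
\]
Combining this with \eqref{lower}, we conclude that
\[
\|\xi(\sigma)-h\|_{L^1}=2\int_\Omega(h-\xi(\sigma))_++\int_\Omega(\xi(\sigma)-h)\leq11\eta<\frac1j.
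\]
Thus $\tilde f\in\mathscr O(h,j)$.
\end{proof}

\subsection{Exact controllability}

\begin{proof}[Proof of Theorem \ref{th2}]
Let $\mathscr H$ be a countable family of nonzero nonnegative functions in $C_c(\Omega)$, dense in the positive cone of $L^1(\Omega)$. By Proposition \ref{prop_dense} and Baire's theorem, $\bigcap_{h\in\mathscr H,\,j\geq1}\mathscr O(h,j)$ is a dense $G_\delta$ subset of $\mathscr F_g$. Let $f$ belong to it, and let $y_0\leq\overline y_0$, $T\in(0,\overline T]$ and $\eta>0$.

\step{1}{Injection}
Choose $h\in\mathscr H$ with $\|h-(\overline y_0-y_0)\|_{L^1}<\eta$. Both $z$ and $\overline y$ are continuous at $t=0$ with values in $L^1(\Omega)$. Hence, for large $j$, \eqref{O} provides $\sigma<T/4$ and a nonnegative control on $(0,\sigma)$ such that $\|y(\sigma)-\overline y(\sigma)\|_{L^1}<2\eta$.

\step{2}{Regularization}
On $(\sigma,T/2)$ we use the control $\overline u$. Since $f$ is monotone, $|y-\overline y|$ is subcaloric with null boundary values. Therefore
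\[
\|y(T/2)-\overline y(T/2)\|_{L^\infty}\leq CT^{-n/2}\eta.
\]

\step{3}{Local control}
For small $\eta$, Lemma \ref{lem_loc} gives a control on $(T/2,T)$ such that $y(T)=\overline y(T)$ and $|u-\overline u|\leq\nu$. This control is nonnegative, which proves the main assertion.

Finally, if $\Tmin=0$, comparison gives $\overline y(T)\geq z(T)$ along a sequence $T\to0$. Hence $y_0\leq\overline y_0$.
\end{proof}

\section{On the need of the lower bound}\label{sec4}

Theorem \ref{th1} allows source terms with the critical growth $y^q$. With any larger power, a small hot spot can sustain itself while travelling through the domain, and release almost no heat on the way.

\begin{proposition}\label{prop_source}
Let $n\geq2$, $P=\partial_t-\Delta$, $\Gamma=\partial\Omega$ and $r>q$. There is a smooth $f(t,x,y)$, with $-y_+^r\leq f\leq0$ and $f=0$ for $y\leq2$, such that \eqref{sys} can be steered from the steady state $0$ to the steady state $1$ by a nonnegative control in any time $T>0$.
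\end{proposition}

\begin{proof}
Since $r>q$, we can fix $\beta$ with $\max\{n-2,2/(r-1)\}<\beta<n-1$. Let $\phi\in C_c^\infty(B_1)$ be a probability density, and let $x_e$ be a point at distance greater than $1$ from $\Omega$.

\step{1}{A moving source}
Let $j\geq1$ and $t_j=2^{-j}$. By means of Riemann sums, choose finitely many $x_i\in\R^n$ and $m_i>0$ such that
\[
\Big|e^{(t_j/4)\Delta}\Big(\sum m_i\delta_{x_i}\Big)-1\Big|<\frac1j\qquad\mbox{on }\overline\Omega.
\]
For small $\eps$, take a smooth path $\mathsf x(t)$ with speed at most $1/\eps$, as follows. From time $3t_j/4$, it rests at $x_e$ for a time $2\eps^2$. It then visits each $x_i$ and rests there for a time $m_i\eps^{\beta-n+2}$. Finally it returns to $x_e$ and rests for a time $\eps^2$. The total travelling time is $O(\eps)$. Set
\[
\omega_j(t,x)=\eps^{-\beta-2}\chi(t)\,\phi\big((x-\mathsf x(t))/\eps\big).
\]
Here $\chi$ is a smooth cut-off with values in $[0,1]$, supported in the time interval of the tour, and equal to $1$ there except during the first and the last $\eps^2$ units of time.

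The source releases the mass $m_i$ while resting at $x_i$, and a mass $O(\eps^{n-1-\beta})$ during the remaining time. Its duration tends to zero with $\eps$. Let $y_j\geq 0$ solve $\partial_ty_j-\Delta y_j=\omega_j$ in $\R^n$, with $y_j(0)=0$. For small $\eps$, the time support of $\omega_j$ lies in $(t_{j+1},t_j)$, and $|y_j(t_j)-1|<1/j$ on $\overline\Omega$.

Suppose that $x\in\overline\Omega$ and $\omega_j(t,x)\neq0$. During $[t-\eps^2,t-\eps^2/2]$, a mass $\eps^{n-\beta}/2$ has been released in $B(x,3\eps)$. Hence $y_j(t,x)\geq2K_j$, where $K_j=c(n)\eps^{-\beta}$. Since $\beta r>\beta+2$, we can fix $\eps$ so that, in addition, $\omega_j\leq K_j^r$ and $K_j\geq j+1$.

\step{2}{Conclusion}
With $\zeta$ as in the proof of Proposition \ref{prop_dense}, define
\[
f(t,x,y)=-\sum_{j\geq1}\omega_j(t,x)\,\zeta(y/K_j-1).
\]
The sum is finite for bounded $y$, so $f$ is smooth. Its terms have disjoint time supports, so $f$ satisfies the stated bounds. Each $y_j$ solves \eqref{sys} on $(0,t_j)$, with datum $0$ and with its own trace as control.

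Given $T$, take $j$ with $t_j<T/2$, and use the control $1$ on $(t_j,T/2)$. Since $f=0$ for $y\leq2$, the inequality $|y-1|\leq1/j$ persists. For large $j$, Lemma \ref{lem_loc} provides a control on $(T/2,T)$ with $|u-1|\leq1$ and $y(T)=1$.
\end{proof}

\section{Positivity of the minimal time without growth conditions}\label{sec5}

We return to the notation of Subsection \ref{sec21}, and we verify the hypothesis of Lemma \ref{lem_red} at the origin. Both cases of Theorem \ref{th3} use the barrier
\[
\psi(t,x)=(M+1)\big(1-|x-x_*|^2/\varrho^2\big)-C_\varrho t,\qquad t\geq0,\quad x\in\overline{B(x_*,\varrho)}\subset\Omega.
\]
We choose $C_\varrho$, independent of $x_*$, such that $P\psi\leq-(M+1)L_{M+1}$. If $C_\varrho T<1$, then
\begin{equation}\label{psi}
P(\psi-\xi)\leq0\ \mbox{ on }\{\psi>\xi\},\quad\ \psi\leq0\ \mbox{ for }|x-x_*|=\varrho,\quad\ \psi(T,x_*)>\xi(T,x_*).
\end{equation}

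\subsection{The one-dimensional case}

\begin{proof}[Proof of Theorem \ref{th3}(1)]
Let $[-3R,3R]\subset\Omega$, $K=M+1$ and $L=L_{3K}$. Assume that $e^{LT}\leq2$ and $C_RT<1$. We claim that $\xi\leq2K$ on $[0,T]\times[-R,R]$.

Otherwise, $v=\xi-Ke^{Lt}$ is positive at a point $X$ of this set. Where $\xi\leq3K$, we have $Pv\leq Lv$. Elsewhere $v\geq K$ and $Pv$ is bounded. So $Pv\leq C'v$ on $\{v>0\}$, for a constant $C'$ which may depend on $u$. By Lemma \ref{lem_mp}, the component of $\{v>0\}$ in $[0,T]\times[-3R,3R]$ containing $X$ meets the parabolic boundary. It does not meet $\{t=0\}$, so it meets, say, $\{x=3R\}$. Thus the rectangle $[0,T]\times[R,3R]$ contains a path joining its two lateral sides, along which $\xi>K$.

Now take $\psi$ with $x_*=2R$ and $\varrho=R$. By \eqref{psi} and Lemma \ref{lem_mp}, the same rectangle contains a path from $(T,2R)$ to $\{t=0\}$, along which $\xi<\psi\leq K$. The two paths must intersect, which is a contradiction.
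\end{proof}

\subsection{Homogeneous absorption}

\begin{proof}[Proof of Theorem \ref{th3}(2)]
Since $z$ is bounded, \eqref{hom} gives
\begin{equation}\label{homF}
c\,g(c\xi/2)-C(1+\xi)\leq F\leq g(2\xi)+C(1+\xi).
\end{equation}
Fix $R$ with $R^2\leq T_*/2$ and $\overline{B_{6R}}\subset\Omega$. Let $m(r)$ be the maximum of $\xi$ on $[0,T]\times\overline{B_r}$. Suppose that $m(R)\geq K$, where $K\geq1$ is chosen in Step 3, and put $H_k=2^km(R)$ for $k\in\mathbb Z$.

Let $r_0=R$. As long as $r_k<2R$, let $r_{k+1}$ be the largest $r\leq2R$ with $m(r)\leq H_{k+1}$. The process stops at some $r_{k_*}=2R$. For $0\leq k<k_*$, the numbers $\eps_k=r_{k+1}-r_k$ are positive, and their sum is $R$. For each such $k$ there is $X_k=(t_k,x_k)$, with $|x_k|\leq r_k$, such that
\[
\xi(X_k)=H_k,\qquad\xi\leq2H_k\quad\mbox{in }Q(X_k,\eps_k).
\]

\step{1}{The absorption is weak below the level $H_k$}
The function
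\[
\psi_k=H_k/2+2H_k\eps_k^{-2}\big(|x-x_k|^2+t_k-t\big)
\]
exceeds $\xi$ on the parabolic boundary of $Q(X_k,\eps_k)$, while $\psi_k(X_k)<\xi(X_k)$. By Lemma \ref{lem_mp}, we have $F<-P\psi_k\leq CH_k\eps_k^{-2}$ at some point of this cylinder where $\xi>\psi_k\geq H_k/2$. The first inequality in \eqref{homF} gives $g(cH_k/4)\leq CH_k\eps_k^{-2}$. Let $c_1=c/8$ and $w_k=\min\{\xi,c_1H_k\}$. The second inequality in \eqref{homF} now gives, in the weak sense,
\begin{equation}\label{wk}
Pw_k\geq-C_1H_k\eps_k^{-2}\qquad\mbox{in all of }(-\infty,T_*]\times\Omega.
\end{equation}

\step{2}{A ball at each level}
For $\theta\in(0,1)$, let $v$ solve $Pv=0$ in $Q(X_k,\theta\eps_k)$, with $v=\xi$ on the parabolic boundary. In this cylinder, $0\leq v\leq2H_k$, $P\xi\leq CH_k$ and $w_k\geq c_1\xi/2$. By comparison and \eqref{wk},
\[
v\geq\xi-C\theta^2H_k,\qquad w_k\geq\tfrac12c_1v-C_1\theta^2H_k.
\]
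For small $\theta$, we get $v(X_k)\geq H_k/2$. By Theorem \ref{th_lin}(1), $v\geq H_k/4$ in a smaller cylinder of proportional radius. Hence there are constants $c_2\in(0,c_1]$ and $\theta_1\in(0,1)$ such that
\begin{equation}\label{seed}
\xi(t_k)\geq c_2H_k\qquad\mbox{in }B(x_k,\theta_1\eps_k).
\end{equation}

\step{3}{The radii add up}
Fix an integer $i$ with $2^{-i}\leq\vartheta/2$, and set $K=2^i(M+1)/c_2$. For $k\geq-i$, let $\varrho_k$ be the largest $\varrho\in[0,R]$ such that $\xi(t)\geq c_2H_k$ in $B(x,\varrho)$, for some $t\leq T_*$ and $|x|\leq2R$. If $\varrho_k>0$, then $0<t<T$ by \eqref{xi}, because $c_2H_k\geq M+1$. The sequence $\varrho_k$ is nonincreasing. By \eqref{seed}, $\varrho_k\geq\theta_1\eps_k$ for $0\leq k<k_*$.

Fix $\theta_2\in(0,\theta_1]$ with $C_1\theta_2^2\leq\vartheta c_2/2$. For $0\leq k<k_*$, let $\ell=\theta_2\eps_k$, and let $t$ and $x$ realize $\varrho_k$. By \eqref{wk}, the function $w_k(t',\cdot)+C_1H_k\eps_k^{-2}(t'-t)$ is a nonnegative supersolution for $t'\geq t$. We apply Theorem \ref{th_lin}(3) to it, starting from each ball of radius $\ell$ contained in $B(x,\varrho_k)$. We obtain
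\[
\xi(t+\ell^2)\geq\vartheta c_2H_k-C_1\theta_2^2H_k\geq c_2H_{k-i}\qquad\mbox{in }B(x,\varrho_k+\ell).
\]
Thus $\varrho_{k-i}\geq\min\{R,\varrho_k+\theta_2\eps_k\}$. It follows that either $\varrho_{-i}=R$, or
\[
\theta_2R\leq\sum_{0\leq k<k_*}(\varrho_{k-i}-\varrho_k)\leq i\varrho_{-i}.
\]
In both cases, at some time $t'\in(0,T)$ we have $\xi\geq M+1$ in a ball $B(x_*,\varrho)$ of the fixed radius $\varrho=\theta_2R/i$. Lemma \ref{lem_mp} then gives $\psi\leq\xi$ in $[t',T]\times\overline{B(x_*,\varrho)}$. This contradicts \eqref{psi} when $C_\varrho T<1$. Hence $m(R)<K$ for small $T$, and Lemma \ref{lem_red} applies.
\end{proof}

\section{Conclusions and open problems}\label{sec6}

We have seen that, for $n\geq2$, the maximum principle and dissipativity do not imply a waiting time. For the heat operator and a bound $g$ as in \eqref{G}, the waiting time is guaranteed in the whole class $\mathscr F_g$ exactly under condition \eqref{conv}. Three questions are not settled by our results.

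\subsection{General autonomous nonlinearities}
Is there a waiting time for every $f=f(y)$ of class $C^1$ when $n\geq2$? Theorems \ref{th1} and \ref{th3} cover neither $f(y)=-|y|^{r-1}y$ with $r>q$, nor strongly oscillating nonlinearities.

\subsection{Time-independent sources}
The nonlinearity of Proposition \ref{prop_source} depends on time. We do not know whether a pure source $f(x,y)\leq0$ can remove the waiting time.

\subsection{The cost of fast controls}
The controls of Proposition \ref{prop_dense} have amplitude $e^{C/\eps}$, where $\eps$ is the width of the channels. It would be interesting to determine how slowly their size can grow as $T\to0$, for a well chosen $f\in\mathscr F_g$.

\section{Appendix}

\subsection{Parabolic estimates}
Solutions of \eqref{sys} are understood by transposition, as in the Appendix of \cite{PZ}. Being bounded, they are continuous in time with values in $L^1(\Omega)$. They belong locally in $(0,T]\times\Omega$ to the space $W^{1,2}_r$ (one derivative in time and two in space in $L^r$) for every $r<\infty$. The difference of two solutions solves a linear equation with bounded potential, so the comparison principle holds. We also use the following form of the maximum principle.

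\begin{lemma}\label{lem_mp}
Let $v$ be continuous on a closed cylinder $[t_1,t_2]\times\overline B$, and locally in $W^{1,2}_2$ away from its parabolic boundary. Let $U$ be a connected component of $\{v>0\}$ in this cylinder. If $Pv\leq Cv$ a.e. in $U$, then $U$ meets the parabolic boundary.
\end{lemma}

\begin{proof}
Otherwise, for $\delta>0$, the function $w=(e^{-Ct}v-\delta)_+\one_U$ vanishes near the parabolic boundary. Multiplying $P(e^{-Ct}v)\leq0$ by $w$, we get $\frac d{dt}\int w^2\leq C'\int w^2$. Hence $w=0$ for every $\delta$, and $U$ is empty.
\end{proof}

The next three estimates are classical. The first follows from interior $W^{1,2}_r$ regularity \cite{L}. The other two follow from Aronson's upper and interior lower bounds for the Green function \cite{A}.

\begin{theorem}\label{th_lin}
There are $C>0$ and $\vartheta\in(0,1)$, depending only on $n$, the ellipticity constant and the $W^{1,\infty}$ norms of $A$ and $b$, for which the following holds. Here $\rho\leq1$, and the balls lie in $\Omega$, or anywhere in $\R^n$ if $P=\partial_t-\Delta$.
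\begin{enumerate}
\item If $|v|\leq1$ and $|Pv|\leq\rho^{-2}$ in $Q(X,\rho)$, then $|v-v(X)|\leq C\theta^{1/2}$ in $Q(X,\theta\rho)$, for $0<\theta\leq1/2$.
\item For $0<t-t'\leq1$, the Dirichlet Green function of $P$ in any ball is at most $C(t-t')^{-n/2}\exp\big(-|x-x'|^2/(C(t-t'))\big)$.
\item If $v\geq0$ is a continuous weak supersolution in $[t,t+\rho^2]\times B(x,4\rho)$ and $v(t)\geq1$ in $B(x,\rho)$, then $v(t+\rho^2)\geq\vartheta$ in $B(x,2\rho)$.
\end{enumerate}
\end{theorem}

We also need the Keller--Osserman estimate in the parabolic form of \cite{BF} (see the barrier in \cite[Proposition 2.2]{SV}). Let $p>1$ and $\beta>0$. If $w\geq0$ is continuous and $w_t-\Delta w+\beta w^p\leq0$ in $Q(X,\rho)$, then
\begin{equation}\label{KO}
w(X)\leq C(n,p)\,(\beta\rho^2)^{-1/(p-1)}.
\end{equation}

\subsection{Local controllability}
The following is a consequence of \cite[Lemma 2.1]{PZ}.

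\begin{lemma}\label{lem_loc}
Let $\overline y$ be a bounded solution of \eqref{sys} on $[t_1,t_2]$, with bounded control $\overline u$. There are $C,\delta>0$ such that any state $y_1$ with $\|y_1-\overline y(t_1)\|_{L^\infty}<\delta$ can be steered to $\overline y(t_2)$ during $(t_1,t_2)$, by a control satisfying
\[
\|u-\overline u\|_{L^\infty}\leq C\|y_1-\overline y(t_1)\|_{L^\infty}.
\]
\end{lemma}

\end{document}
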